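# The Critical Sobolev Exponent Is the Limit of Mesh Independence for Semismooth Newton Methods on Shape-Regular Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Ulbrich verified mesh independence of the semismooth Newton method for box-constrained control of $-\Delta u+f(u)=y$ in three dimensions when $f$ grows at most cubically. We determine how far this restriction can be relaxed for piecewise constant controls and piecewise linear states on shape-regular meshes of a cube. Under strict complementarity and coercivity, the result extends to quintic growth. It extends to no higher power. Let $f$ grow like $|u|^{m-1}u$ with $m>5$, or like $\sinh u$, and consider any strict local minimizer that satisfies a sign condition at one inactive point. We construct shape-regular meshes, depending on the problem, on which two distinct discrete local minimizers converge to it. Each mesh arises from a quasi-uniform one by cutting a single tetrahedron into $O(|\log h|)$ pieces. This can happen when the continuous solution is the unique global minimizer, is strictly complementary and has a coercive Hessian. Both discrete minimizers are then global.

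**Key words.** Mesh independence, semismooth Newton method, semilinear elliptic control, critical exponent, graded meshes.

**AMS subject classifications.** 49M15, 49M25, 65K10, 65N30.

## 1. Introduction.

We ask for which nonlinearities the semismooth Newton method is mesh independent when applied to

$$\text{minimize}\quad J(y)=\tfrac12\|u(y)-u_d\|_2^2+\tfrac\lambda2\|y\|_2^2\quad\text{over}\quad Y_{\rm ad}=\{y\in L^2(\Omega):\alpha\le y\le\beta\},\tag{1.1}$$

where the state $u=u(y)\in H_0^1(\Omega)$ solves $-\Delta u+f(u)=y$. Throughout, $\Omega=(-1,1)^3$, $\lambda>0$, $\alpha<\beta$ are real, $u_d\in C(\bar\Omega)$, and

$$f\in C^3(\mathbb R),\qquad f(0)=0,\qquad f'\ge0 .$$

We write $\|\cdot\|_q$ for the $L^q$-norm and $a(v,\phi)=\int\nabla v\cdot\nabla\phi$.

The adjoint state $w=w(y)\in H_0^1(\Omega)$ solves $-\Delta w+f'(u)w=u-u_d$. The gradient of $J$ is $F(y)=\lambda y+w(y)$, and the stationary points of (1.1) are the zeros of

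$$G(y)=\lambda y-P_{[\lambda\alpha,\lambda\beta]}(-w(y)),$$

where $P$ is the pointwise projection. By standard theory [13, Chapter 4] and $H^2$-regularity on convex domains, $u(\cdot)$ and $w(\cdot)$ are continuously differentiable from $L^2(\Omega)$ to $H^2(\Omega)\subset C(\bar\Omega)$ and bounded on bounded sets. Weakly convergent controls have uniformly convergent states. These facts need no growth condition on $f$.

For smooth equations, the classical reference on mesh independence is [1]. Semismooth Newton methods in function spaces are developed in [8, 14]. Hintermüller and Ulbrich [10] proved that the discrete iterations attain any prescribed linear rate on balls whose radius does not depend on the mesh. Refinements are given in [14, Chapter 6], and regularized state constraints are treated in [9]. Mesh dependence for obstacle and Signorini problems is analyzed in [11]. There the method already loses its Newton character in function space.

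The application to semilinear equations in [10, section 5] assumes, in three dimensions, that $f'''$ is bounded. Its uniform Lipschitz estimates use only the $H^1$-conformity of the state space, while consistency is taken from [2]. On quasi-uniform meshes the growth condition is removable, because the discrete states are uniformly bounded (Remark 3.4). One might expect the same on shape-regular meshes, the usual class for local refinement.

We show that this is false and identify the threshold. For $f(u)=|u|^{m-1}u$ with $m\ge3$, strict complementarity and coercivity guarantee mesh independence on all shape-regular meshes **if and only if $m\le5$**. The positive half adapts the verification in [10]. The negative half is the main result. Beyond the threshold, discrete solutions need not be unique on any ball of fixed radius. Hence no method that leaves solutions fixed can have a mesh-independent ball of contraction.

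The counterexample has three limitations. The meshes are adapted to the problem. Their shape constant is independent of $h$, but depends on $f$ and may be large. Finally, both minimizers converge to the true solution, so we obtain no lower bound on the work needed to reach discretization accuracy.

Our tool is a graded triangulation of one tetrahedron that supports exactly one unbounded discrete mode, reminiscent of De Giorgi's example for elliptic systems [5]. Mild grading [6] or an angle condition [7] excludes such modes. Geometrically layered shape-regular meshes are used in [15, Proposition 3.5] to disprove an estimate for the discrete Laplacian. That flat elements act as constraints is familiar from [3]. We claim no priority for pointwise instability as such; what we need is the specific structure in Proposition 4.4. The last step of the proof is a continuity argument akin to those in [4, 12], where nonuniqueness for continuous problems is obtained by varying the target. Here the target stays fixed and the mesh moves.

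Section 2 describes the discretization. Sections 3 and 4 contain the positive and the negative result, and section 5 combines them. The graded tetrahedron is constructed in the appendix.

## 2. Discretization.

A *mesh* is a conforming tetrahedral triangulation of $\Omega$, and $h$ is its largest element diameter. A family of meshes is *shape-regular* if the ratio of diameter to inradius is bounded over all its elements.

Let $Y_h$ be the space of piecewise constants, $\Pi_h$ the elementwise average, and $U_h\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions. For $y,d\in L^2(\Omega)$ define $u_h,w_h,z_h\in U_h$ by

$$\begin{aligned}
a(u_h,\phi)+(f(u_h),\phi)&=(y,\phi),\\
a(w_h,\phi)+(f'(u_h)w_h,\phi)&=(u_h-u_d,\phi),\\
a(z_h,\phi)+(f'(u_h)z_h,\phi)&=(d,\phi)\qquad\forall\,\phi\in U_h .
\end{aligned}\tag{2.1}$$

Replacing $u$ by $u_h$ in (1.1) gives a functional $J_h$ with gradient $\lambda y+w_h(y)$ and

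$$J_h''(y)[d,d]=\lambda\|d\|_2^2+\int_\Omega\big(1-f''(u_h)w_h\big)z_h^2 .\tag{2.2}$$

The discrete problem is to minimize $J_h$ over $Y_h\cap Y_{\rm ad}$. With $A_h=\Pi_hw_h$, its stationary points are the zeros in $Y_h$ of

$$G_h(y)=\lambda y-P_{[\lambda\alpha,\lambda\beta]}(-A_h(y)).$$

**ALGORITHM 2.1.** Choose $y^0\in Y_h$. For $k=0,1,\dots$:

1. Choose $D_k\in Y_h$ with $0\le D_k\le1$, equal to $1$ where $-A_h(y^k)\in(\lambda\alpha,\lambda\beta)$ and to $0$ where $-A_h(y^k)\notin[\lambda\alpha,\lambda\beta]$.
2. Set $y^{k+1}=y^k-(\lambda I+D_kA_h'(y^k))^{-1}G_h(y^k)$.

The following property is the conclusion of [10] for the discrete iterations.

**DEFINITION 2.2.** Algorithm 2.1 is *mesh independent at $\bar y$* along a sequence of meshes with $h\to0$ if, for small $h$, there are zeros $\bar y_h$ of $G_h$ such that $\bar y_h\to\bar y$ in $L^2$ and the following holds. For every $\theta\in(0,1)$ there are $\delta,\bar h>0$ such that, whenever $h\le\bar h$ and $\|y^0-\bar y_h\|_2\le\delta$, the iteration is well defined and

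$$\|y^{k+1}-\bar y_h\|_2\le\theta\|y^k-\bar y_h\|_2\qquad\forall\,k.\tag{2.3}$$

Both of our growth assumptions will imply

$$f'(s)\le C(1+s^4+|f(s)|).\tag{2.4}$$

**LEMMA 2.3.** *On a shape-regular family, and for $y$ in a bounded subset of $L^2(\Omega)$, we have $\|\nabla(u_h(y)-u(y))\|_2\le Ch$. If (2.4) holds, then also $\|\nabla(w_h(y)-w(y))\|_2\le Ch$.*

*Proof.* Let $I_h$ be the nodal interpolant and $e=u_h-I_hu$. Since $u$ is bounded in $H^2$ and $\|I_hu\|_\infty\le\|u\|_\infty$,

$$\|\nabla e\|_2^2+(f(u_h)-f(I_hu),e)=a(u-I_hu,e)+(f(u)-f(I_hu),e)\le Ch\|\nabla e\|_2 .$$

Both terms on the left are nonnegative, so both are $O(h^2)$. This gives the first estimate.

On $E=\{|u_h|>\|u\|_\infty+1\}$ we have $|e|\ge1$. Thus (2.4) yields

$$\int_Ef'(u_h)\le C\|e\|_4^4+C(f(u_h)-f(I_hu),e)\le Ch^2 .$$

The function $\tilde e=w_h-I_hw$ satisfies

$$\|\nabla\tilde e\|_2^2+(f'(u_h)\tilde e,\tilde e)=a(w-I_hw,\tilde e)+(u_h-u,\tilde e)+(f'(u)w-f'(u_h)I_hw,\tilde e).$$

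Outside $E$, we have $|f'(u)w-f'(u_h)I_hw|\le C(|u-u_h|+|w-I_hw|)$. On $E$, we use $|f'(u)w|\le C|e|$ and

$$\Big|\int_Ef'(u_h)\,I_hw\,\tilde e\Big|\le Ch\,(f'(u_h)\tilde e,\tilde e)^{1/2}.$$

Young's inequality now gives $\|\nabla\tilde e\|_2\le Ch$. □

**LEMMA 2.4.** *Let $\bar y$ be the only minimizer of $J$ on $Y_\varrho=\{y\in Y_{\rm ad}:\|y-\bar y\|_2\le\varrho\}$, where $\varrho>0$. On a shape-regular family, minimizers of $J_h$ on $Y_h\cap Y_\varrho$ exist for small $h$. They converge to $\bar y$ in $L^2$ as $h\to0$, uniformly over the family and the choice of minimizer. For small $h$ they are therefore local minimizers of the discrete problem and zeros of $G_h$.*

*Proof.* The set $Y_h\cap Y_\varrho$ is compact and contains $\Pi_h\bar y$ for small $h$. Take any sequence of meshes with $h\to0$ and any minimizers $y_h$. By Lemma 2.3,

$$J(y_h)\le J(\Pi_h\bar y)+Ch\to J(\bar y).$$

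Weak lower semicontinuity and uniqueness give $y_h\rightharpoonup\bar y$. The tracking terms converge, so the norms converge too. □

## 3. Mesh independence up to the critical exponent.

**ASSUMPTION 3.1** (Strict complementarity and coercivity). The control $\bar y$ is a zero of $G$. The set $\{\bar y\in\{\alpha,\beta\},\ F(\bar y)=0\}$ has measure zero. For some $\kappa>0$, $J''(\bar y)[d,d]\ge\kappa\|d\|_2^2$ for all $d\in L^2(\Omega)$.

We use the following case of [10, Theorem 3.6]. The index $h=0$ denotes the continuous problem, with $Y_0=L^2(\Omega)$, $U_0=H_0^1(\Omega)$, $A_0=w$ and $\bar y_0=\bar y$.

**THEOREM 3.2** (Hintermüller–Ulbrich). *Let $\bar y$ be a strictly complementary zero of $G$. Let $\bar y_h$ be zeros of $G_h$ with $\bar y_h\to\bar y$ in $L^2$ and $A_h(\bar y_h)\to w(\bar y)$ in $L^6$. Suppose that on balls of fixed radius about $\bar y_h$, with constants independent of small $h\ge0$,*

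a) *$A_h$ is Lipschitz from $L^2$ to $L^6$, and $A_h'$ is Lipschitz from $L^2$ to $\mathcal L(Y_h)$;*

b) *the operators $\lambda I+DA_h'(y)$, with $D\in Y_h$ and $0\le D\le1$, have bounded inverses.*

*Then Algorithm 2.1 is mesh independent at $\bar y$.*

**THEOREM 3.3.** *Suppose that $|f'''(s)|\le C(1+s^2)$ and that Assumption 3.1 holds. Then Algorithm 2.1 is mesh independent at $\bar y$ along every shape-regular sequence with $h\to0$.*

*Proof.* All bounds below hold on bounded sets, uniformly in $h\ge0$. By Hölder's inequality, $v\mapsto f'(v)$ is Lipschitz from $L^6$ to $L^{3/2}$, and $v\mapsto f''(v)$ is Lipschitz from $L^6$ to $L^2$. Multiplication by $V\in L^{3/2}$ maps $H_0^1$ to $H^{-1}$ with norm at most $C\|V\|_{3/2}$.

By monotonicity, $u_h(\cdot)$ is Lipschitz from $L^2$ to $H_0^1$. Let $L_h(y):H^{-1}\to U_h$ be the Galerkin solution operator of $-\Delta+f'(u_h(y))$. It is bounded because $f'\ge0$, and Lipschitz in $y$ by the resolvent identity. Moreover,

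$$w_h=L_h(u_h-u_d),\qquad w_h'(y)d=L_h\big[(1-f''(u_h)w_h)L_hd\big].$$

The multiplier $1-f''(u_h)w_h$ is bounded and Lipschitz with values in $L^{3/2}$. Hence $w_h$ and $w_h'$ are bounded and Lipschitz with values in $H_0^1$ and $\mathcal L(L^2,H_0^1)$, respectively. Since $\Pi_h$ is a contraction in every $L^q$, this gives a).

By Lemma 2.3, the multiplier and the potential $f'(u_h)$ at $\bar y$ converge in $L^{3/2}$. Together with Céa's lemma and $H^2$-regularity, this gives $L_h(\bar y)\to L_0(\bar y)$ in $\mathcal L(L^2,H_0^1)$. By (2.2), $J_h''(\bar y)\to J''(\bar y)$ in norm. Thus $J_h''\ge\kappa/2$ on a fixed ball about $\bar y$, for all small $h\ge0$.

In particular, Lemma 2.4 applies and provides zeros $\bar y_h\to\bar y$. Lemma 2.3 then gives $A_h(\bar y_h)\to w(\bar y)$ in $L^6$.

For b), observe that

$$S:=\lambda I+D^{1/2}A_h'D^{1/2}=\lambda(1-D)+D^{1/2}(\lambda I+A_h')D^{1/2}\ge\min\{\lambda,\kappa/2\}$$

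and that $(\lambda I+DA_h')^{-1}=\lambda^{-1}(I-D^{1/2}S^{-1}D^{1/2}A_h')$. □

**REMARK 3.4.** On quasi-uniform meshes, the first estimate of Lemma 2.3 and an inverse inequality give $\|u_h-I_hu\|_\infty\le Ch^{1/2}$. We can then cut off $f'$ outside a large interval without changing $J$ or $J_h$ near $\bar y$. On such meshes Theorem 3.3 therefore needs no growth condition.

## 4. Failure beyond the critical exponent.

**ASSUMPTION 4.1** (Supercritical growth). There are $c_0,C_0,R_0>0$ such that

$$c_0\,k(|s|)\le\operatorname{sign}(s)f''(s)\le C_0\,k(|s|)\qquad\text{for }|s|\ge R_0,$$

where either **(P)** $k(s)=s^{m-2}$ with $m>5$, or **(E)** $k(s)=e^{bs}$ with $b>0$.

Integrating twice shows that (2.4) holds in both cases.

For a stationary point $\bar y$, write $\bar u=u(\bar y)$ and $\bar w=w(\bar y)$. The functions $\bar y=P_{[\alpha,\beta]}(-\bar w/\lambda)$, $\Delta\bar u$ and $\Delta\bar w$ are continuous.

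**ASSUMPTION 4.2.** The control $\bar y$ is a strict local minimizer of (1.1) in $L^2$. There is $x_0\in\Omega$ such that $\alpha<\bar y(x_0)<\beta$, $\Delta\bar w(x_0)\ne0$, and $\Delta\bar u$ takes both signs in every neighborhood of $x_0$.

**THEOREM 4.3.** *Under Assumptions 4.1 and 4.2, there is a shape-regular sequence of meshes with $h\to0$ and the following properties.*

a) *It arises from a quasi-uniform sequence by subdividing one element of each mesh into $O(|\log h|)$ tetrahedra.*

b) *Each discrete problem has two distinct local minimizers $y_h^\pm$ of equal cost, and $y_h^\pm\to\bar y$ in $L^2$. If $\bar y$ is the only global minimizer of (1.1), both are global minimizers.*

c) *Algorithm 2.1 is not mesh independent at $\bar y$. The requirement in Definition 2.2 fails for every $\theta\in(0,1)$.*

The proof uses the following proposition, which is established in the appendix.

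**PROPOSITION 4.4.** *Let $\gamma\in(0,\frac12)$. There are a closed tetrahedron $\hat K\subset(0,1)^3$ and a shape-regular sequence of triangulations $\mathcal K_N$ of $\hat K$ with the following properties, where $r=4^{-N}$.*

*The triangulation $\mathcal K_N$ has $O(N)$ elements, each of diameter at least $cr$. Its only boundary nodes are the four vertices of $\hat K$.*

*Let $V_N\subset H_0^1(\hat K)$ be its piecewise linear space, $B$ the Galerkin solution operator of $-\Delta$ on $V_N$, and $Z=B1$. Then*

$$\|Z\|_\infty\ge c\,r^{-\gamma}.\tag{4.1}$$

*Moreover, there is a linear functional $\Lambda=\Lambda_N$ on $L^2(\hat K)$ such that*

$$\Lambda1=1,\qquad|\Lambda g|+\|Bg-(\Lambda g)Z\|_\infty\le C\|g\|_2 .\tag{4.2}$$

*The constants $c,C>0$ do not depend on $N$.*

We will also use the standard energy and inverse estimates

$$\|\nabla Bg\|_2\le C\|g\|_{6/5},\qquad\|v\|_\infty\le Cr^{-3/q}\|v\|_q,\qquad\|v\|_\infty\le Cr^{-1/2}\|\nabla v\|_2\quad(v\in V_N).\tag{4.3}$$

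The idea is to move a small copy of $\mathcal K_N$ through $\Omega$. At position $x$, the coefficient of $Z$ in the optimal state is approximately proportional to $\Delta\bar u(x)$, so it changes sign along the way. The coefficient in the adjoint state does not. Supercritical growth makes one small value of the state coefficient incompatible with second-order optimality. The minimizer must therefore jump.

### 4.1. Proof of Theorem 4.3.

Choose a closed ball $O\subset\Omega$ about $x_0$ on which $\alpha<\bar y<\beta$ and $-\Delta\bar w$ has a constant sign $\sigma\in\{\pm1\}$. Choose $x^\pm\in O$ with

$$-\sigma\Delta\bar u(x^-)<0<-\sigma\Delta\bar u(x^+).\tag{4.4}$$

Fix $\varrho$ as in Lemma 2.4. If $\bar y$ is the only global minimizer, take $\varrho$ so large that $Y_\varrho=Y_{\rm ad}$.

Let $H=1/M$ with $M$ a large integer. We choose $\gamma$, $N$ and two further parameters $t,\nu>0$ as follows.

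*Case (P).* Put

$$\vartheta=\frac{m-5}{2m-3},\qquad\gamma=\frac12-\frac{\vartheta}{4(m+1)} .$$

Let $N$ be the least integer with $r^{\vartheta/4}\le H^{2m+3}$, and set $t=r^\vartheta$ and $\nu=r^{\vartheta/2}$. Then

$$t^{m-1}r^{-(m-5)/2}=\nu,\qquad t^{m-2}r^{3-\gamma(m+1)}=r^{-\vartheta/4}.\tag{4.5}$$

*Case (E).* Put $\gamma=0.49$, and let $N$ be the least integer with $r\le H^{50}$. Define $t$ by $\exp(bt\|Z\|_\infty)=r^{-7/4}$, and set $\nu=r^{0.17}$. By (4.1), for small $H$,

$$t\le r^{0.48},\qquad r^{-7/4}t^4\le\nu,\qquad t\nu r^{-1/2}\le r^{0.15}.\tag{4.6}$$

In both cases $N=O(|\log H|)$, $\nu\le1$, and $t/H^2\to0$ as $H\to0$.

**1. The meshes.** Let $x\in O$. In the $i$th coordinate, keep $[x_i,x_i+H]$ as one interval, and divide each of $[-1,x_i]$ and $[x_i+H,1]$ into $M$ equal intervals. Split every rectangular face of the product grid by a diagonal, according to a fixed rule. Triangulate each box other than $x+[0,H]^3$ by coning its boundary from its center.

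In the remaining cube, use a scaled copy of a fixed triangulation of $[0,1]^3$ that has the required boundary triangles and contains $\hat K$ as an element. To obtain one, lift the vertices of the cube to height $1$ and those of $\hat K$ to height $0$ in $\mathbb R^4$. The lower convex hull projects to a face-to-face subdivision into convex cells, one of which is $\hat K$. Triangulate its two-dimensional faces by diagonals, and cone every cell except $\hat K$ from its centroid.

These meshes are quasi-uniform. Now subdivide $K=x+H\hat K$ according to $\mathcal K_N$, and call the result $\mathcal T(H,x)$. The meshes $\mathcal T(H,x)$ are conforming and shape-regular, uniformly in $H$ and $x$, and $h$ is comparable to $H$. They satisfy a). For fixed $H$, their connectivity is fixed and their nodes depend continuously on $x$.

Let $\mathcal M(H,x)$ be the set of minimizers of $J_h$ on $Y_h\cap Y_\varrho$. Below, constants and $o(1)$ terms, as $H\to0$, are uniform in $x\in O$ and $y\in\mathcal M(H,x)$.

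**2. The equations on the refined element.** For a function $v$ on $K$, write $\hat v(\xi)=v(x+H\xi)$. For $v\in U_h$, let $v^c$ be the affine interpolant of $\hat v$ at the vertices of $\hat K$. Then $\hat v-v^c\in V_N$. Since affine functions are harmonic,

$$a(v,\phi)=(g,\phi)\quad\forall\,\phi\in U_h\qquad\Longrightarrow\qquad\hat v=v^c+H^2B\hat g .\tag{4.7}$$

Fix $y\in\mathcal M(H,x)$. Let $d\in Y_h$ be the indicator function of $K\cap\{\alpha<y<\beta\}$, and denote the solutions of (2.1) by $u,w,z$. For small $H$, the control $y$ is a local minimizer and both $d$ and $-d$ are feasible directions. Therefore

$$J_h''(y)[d,d]\ge0.\tag{4.8}$$

By Lemma 2.4, the exact state and adjoint belonging to $y$ converge uniformly to $\bar u$ and $\bar w$. By Lemma 2.3, the discretization errors are $O(H)$ in $L^6(\Omega)$, hence $O(H^{1/2})$ in $L^6(\hat K)$ after rescaling. Thus

$$\|\hat u-\bar u(x)\|_6+\|\hat w-\bar w(x)\|_6=o(1).\tag{4.9}$$

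The elements outside $K$ have size comparable to $H$. Comparing with nodal interpolants and using an inverse inequality, we get

$$|u|\le\|\bar u\|_\infty+o(1),\qquad|w|\le C\qquad\text{on }\overline{\Omega\setminus K}.\tag{4.10}$$

The same bounds hold for $u^c$ and $w^c$. Since $\|\nabla z\|_2\le C\|d\|_{6/5}\le CH^{5/2}$, we likewise have

$$\|z^c\|_\infty+\|\hat z\|_6\le CH^2 .$$

Finally, $y=P_{[\alpha,\beta]}(-\Pi_hw/\lambda)$ and (4.9) give $\|\hat y-\bar y(x)\|_2=o(1)$. As $\bar y$ stays away from the bounds on $O$, this implies $\|\hat d-1\|_2=o(1)$.

Put $R=\max\{R_0,\|\bar u\|_\infty+3\}$ and $[s]=P_{[-R,R]}(s)$. The function $f_R(s)=f(s)-f([s])$ is nondecreasing and vanishes on $[-R,R]$. Define $V=f'(\hat u)-f'([\hat u])$ and

$$g_1=\hat y-f([\hat u]),\qquad g_2=\hat u-\hat u_d-f'([\hat u])\hat w,\qquad g_3=\hat d-f'([\hat u])\hat z .$$

By (4.7),

$$\begin{aligned}
\hat u&=u^c+H^2B\big(g_1-f_R(\hat u)\big),\\
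\hat w&=w^c+H^2B(g_2-V\hat w),\\
\hat z&=z^c+H^2B(g_3-V\hat z).
\end{aligned}\tag{4.11}$$

In $L^2(\hat K)$, the functions $g_1,g_2,g_3$ differ by $o(1)$ from the constants $-\Delta\bar u(x)$, $-\Delta\bar w(x)$ and $1$. By (4.2), the numbers $c_i=\Lambda g_i$ satisfy

$$c_1=-\Delta\bar u(x)+o(1),\qquad c_2=-\Delta\bar w(x)+o(1),\qquad c_3=1+o(1).\tag{4.12}$$

In particular, $\sigma c_2$ and $c_3$ are bounded below by a positive constant.

**3. A value that minimizers avoid.** We claim that, for small $H$,

$$\sigma H^2c_1\ne t\qquad\text{for all }x\in O\text{ and }y\in\mathcal M(H,x).\tag{4.13}$$

Suppose that $\sigma H^2c_1=t$. We show that $\hat u,\hat w,\hat z$ are all close to multiples of $Z$, and deduce that (4.8) fails.

*The state.* Put $u^*=u^c+H^2Bg_1$. By (4.2) and (4.10),

$$|u^*-\sigma tZ|\le R-1 .$$

Hence $f_R(u^*)$ vanishes unless $t|Z|>1$. On that set it is bounded in modulus by $C|tZ|^m$ in case (P), and by $Cr^{-7/4}\le Cr^{-7/4}|tZ|^5$ in case (E). Using $\|Z\|_\infty\le Cr^{-1/2}$ and (4.5) or (4.6), we obtain in both cases

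$$|f_R(u^*)|\le Ct\nu|Z|^5 .$$

The function $e_1=\hat u-u^*\in V_N$ equals $-H^2Bf_R(\hat u)$. Monotonicity of $f_R$ gives

$$\|\nabla e_1\|_2^2=-H^2(f_R(\hat u),e_1)\le-H^2(f_R(u^*),e_1).$$

Since $\|Z\|_6\le C$, it follows that

$$\|\nabla e_1\|_2\le Ct\nu.\tag{4.14}$$

*The linear equations.* Put $\tilde Z=Z+\sigma e_1/t$. Then $\|\nabla\tilde Z\|_2\le C$ and $|\hat u-\sigma t\tilde Z|\le R-1$. Thus $V$ vanishes unless $t|\tilde Z|>1$.

On that set, $|V|\le C|t\tilde Z|^{m-1}$ in case (P). In case (E), (4.3), (4.6) and (4.14) give $\|e_1\|_\infty\le C$, and hence $|V|\le Cr^{-7/4}$. As before, both cases yield $|V|\le C\nu|\tilde Z|^4$, so $\|V\|_{3/2}\le C\nu$.

Since $\hat w$ and $\hat z$ are bounded in $L^6$, the functions $e_2=B(V\hat w)$ and $e_3=B(V\hat z)$ satisfy

$$\|\nabla e_2\|_2+\|\nabla e_3\|_2\le C\nu.\tag{4.15}$$

Now set

$$\omega=\frac{\hat w}{H^2c_2},\qquad\zeta=\frac{\hat z}{H^2c_3},\qquad e=C_1\big(H^{-2}+|e_1|/t+|e_2|+|e_3|\big).$$

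For a sufficiently large constant $C_1$, (4.2) and (4.11) give the pointwise bounds

$$|\sigma\hat u-tZ|\le R+te,\qquad|\omega-Z|\le e,\qquad|\zeta-Z|\le e.\tag{4.16}$$

*The curvature.* We prove that

$$\int_{\hat K}W\ge cH^{-10},\qquad\text{where }W=\sigma f''(\hat u)\,\omega\,\zeta^2.\tag{4.17}$$

Call a point *good* if $t|Z|\ge4R$ and $e\le|Z|/4$. At a good point, $\sigma\hat u$ and $\omega$ have the sign of $Z$. Moreover, $|\hat u|\ge t|Z|/2\ge R_0$ and $|\omega|,|\zeta|\ge\frac34|Z|$. Assumption 4.1 therefore gives

$$W\ge c\,k(|\hat u|)\,|Z|^3\qquad\text{at good points}.\tag{4.18}$$

*Case (P).* At a point that is not good, $t|Z|\le4(R+te)$ and $|\hat u|\le5(R+te)$. Hence

$$|W|+t^{m-2}|Z|^{m+1}\le C\big(1+(te)^{m-2}\big)(|Z|+e)^3\le C\big(|Z|^3+e^3+t^{m-2}e^{m+1}\big).$$

For the last inequality, note that $|Z|\le Ce$ at such a point if $te>1$. Combined with (4.18), this shows that everywhere

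$$W\ge c\,t^{m-2}|Z|^{m+1}-C\big(|Z|^3+e^3+t^{m-2}e^{m+1}\big).$$

By (4.1) and (4.3), $\int|Z|^{m+1}\ge cr^{3-\gamma(m+1)}$. For $v\in\{e_1/t,e_2,e_3\}$, the estimates (4.14), (4.15) and (4.5) give

$$t^{m-2}\int|v|^{m+1}\le t^{m-2}\|v\|_\infty^{m-5}\|v\|_6^6\le Ct^{m-2}r^{-(m-5)/2}\nu^{m+1}=C\nu^m .$$

Also $\int(|Z|^3+e^3)\le CH^{-6}$. Altogether,

$$\int_{\hat K}W\ge c\,r^{-\vartheta/4}-CH^{-2m-2}\ge c'H^{-2m-3}$$

for small $H$. This implies (4.17).

*Case (E).* By (4.3) and (4.6), $te\le C(tH^{-2}+r^{0.15})\le1$ everywhere. Thus every point with $t|Z|\ge4R$ is good. There, (4.16) and (4.18) give $W\ge c\exp(bt|Z|)|Z|^3$. At the other points $|\hat u|\le6R$, so $W\ge-C(|Z|^3+e^3)$.

Take a node at which $|Z|$ is maximal, and shrink an adjacent element towards it by the factor $1/200$. The resulting set has measure at least $cr^3$, and $|Z|\ge0.99\|Z\|_\infty$ on it. It consists of good points for small $H$. Therefore

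$$\int_{\hat K}W\ge c\,r^{3-0.99\cdot7/4-3\gamma}-CH^{-6}\ge c\,r^{-1/5}-CH^{-6}.$$

Since $r\le H^{50}$, (4.17) follows again.

In (2.2), the terms $\lambda\|d\|_2^2$ and $\|z\|_2^2$ are bounded. So is the integral over $\Omega\setminus K$, by (4.10). Rescaling the remaining integral gives

$$J_h''(y)[d,d]\le C-H^9|c_2|c_3^2\int_{\hat K}W\le C-cH^{-1}<0$$

for small $H$. This contradicts (4.8) and proves (4.13).

**4. Two minimizers.** Fix a small $H$, and let $x(s)=(1-s)x^-+sx^+$ for $s\in[0,1]$. Identify controls on the meshes $\mathcal T(H,x(s))$ with their coefficient vectors. Then $J_h$, the distance to $\bar y$, and

$$\Theta(s,y)=\sigma H^2\Lambda\big(\hat y-f([\hat u])\big)-t$$

are jointly continuous in $(s,y)$.

The set $\Sigma=\{(s,y):y\in\mathcal M(H,x(s))\}$ is bounded. It is also closed. Indeed, let $(s_j,y_j)\in\Sigma$ converge to $(s,y)$. Then $y$ is feasible at $s$. Any $y'\in\mathcal M(H,x(s))$ lies strictly inside the $\varrho$-ball by Lemma 2.4, so it is feasible at $s_j$ for large $j$. Comparing $y_j$ with $y'$ and passing to the limit shows that $y$ is a minimizer.

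Consequently, the sets

$$S_\pm=\{s:\ \pm\Theta(s,y)\ge0\text{ for some }y\in\mathcal M(H,x(s))\}$$

are closed and cover $[0,1]$. By (4.4), (4.12) and $t/H^2\to0$, we have $0\in S_-$ and $1\in S_+$. Hence there is $s\in S_-\cap S_+$.

By (4.13), $\Theta$ does not vanish on $\Sigma$. So $\mathcal M(H,x(s))$ contains controls $y_h^\pm$ with $\pm\Theta(s,y_h^\pm)>0$, and these are distinct. Lemma 2.4 and the choice of $\varrho$ give b).

For c), let $\bar y_h\to\bar y$ be any zeros of $G_h$, and let $\delta>0$. For small $h$, both $y_h^\pm$ lie within $\delta$ of $\bar y_h$, and at least one differs from $\bar y_h$. Started there, Algorithm 2.1 is either undefined or stationary. Thus (2.3) fails. □

## 5. Application to power and exponential nonlinearities.

Assumptions 3.1 and 4.2 can hold together, even for arbitrarily small data.

**EXAMPLE 5.1.** Let $\alpha<0<\beta$, and let $\lambda$ and $f$ be arbitrary within our standing assumptions. Choose $\chi\in C_c^\infty(\Omega)$ equal to $x_1^3+x_1^4$ near the origin. For small $\eta>0$, set

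$$\bar u=\eta\chi,\qquad\bar y=-\Delta\bar u+f(\bar u),\qquad\bar w=-\lambda\bar y,\qquad u_d=\bar u+\Delta\bar w-f'(\bar u)\bar w .$$

Then $F(\bar y)=0$ and $\alpha<\bar y<\beta$, so $\bar y$ is a strictly complementary zero of $G$.

Every global minimizer satisfies $\lambda\|y\|_2^2\le2J(0)=O(\eta^2)$. All of them therefore lie, together with $\bar y$, in a ball of radius $O(\eta)$ about $0$. On this ball $\|u(y)\|_\infty+\|w(y)\|_\infty=O(\eta)$. Hence $1-f''(u)w\ge0$, and $J''\ge\lambda$ there. So $\bar y$ is the only global minimizer, and Assumption 3.1 holds.

Near the origin $\Delta\bar u=\eta(6x_1+12x_1^2)$, and $\Delta\bar w(0)=24\lambda\eta$. Thus Assumption 4.2 holds with $x_0=0$. If $f$ is smooth, then $u_d\in C_c^\infty(\Omega)$.

**COROLLARY 5.2.** *For a given $f$, consider the following assertion: for all data and every $\bar y$ satisfying Assumption 3.1, Algorithm 2.1 is mesh independent at $\bar y$ along every shape-regular sequence with $h\to0$.*

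*For $f(s)=|s|^{m-1}s$ with $m\ge3$, the assertion holds if and only if $m\le5$. For $f(s)=\sinh s$ it is false.*

*Proof.* For $m\le5$, apply Theorem 3.3. In the other cases, apply Theorem 4.3 to Example 5.1. □

## Appendix A. Proof of Proposition 4.4.

We triangulate a pyramid so that one nodal functional is amplified from layer to layer. We then place the pyramid in a tetrahedron so that a constant load excites this functional.

### A.1. An amplifying layer.

Fix $\mu\in(4^\gamma,2)$. Let $Q$ be a pyramid over a parallelogram, and choose affine coordinates $\xi$ in which

$$Q=\operatorname{conv}\big(([-1,1]^2\times\{1\})\cup\{(0,0,-1)\}\big).$$

Gradients and integrals remain Euclidean. Put $Q_k=4^{-k}Q$ and $S_k=\overline{Q_k\setminus Q_{k+1}}$. Split the base of each $Q_k$ along the diagonal $\xi_1=\xi_2$, so that $\partial Q_k$ consists of six triangles with five nodes. Define the *twist*

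$$\tau_k(v)=\sum_{i,j=\pm1}ij\;v\big(4^{-k}(i,j,1)\big).$$

A piecewise linear function on $\partial Q_k$ is the trace of an affine function if and only if its twist vanishes.

The shell $S_0$ is the union of five convex frusta, one for each facet of $Q$. The one belonging to the base is $\{|\xi_1|,|\xi_2|\le\xi_3,\ \frac14\le\xi_3\le1\}$. Let $\rho$ be the convex piecewise affine function with breakpoint $\frac12$ and values

$$\rho(\tfrac14)=\tfrac14,\qquad\rho(\tfrac12)=\tfrac1{8\mu},\qquad\rho(1)=1 .$$

Cut this frustum into four convex cells:

- the two wedges $\pm\xi_1\ge\rho(\xi_3)$;
- the *upper cell* $|\xi_1|\le\rho(\xi_3)$, $\xi_3\ge\frac12$;
- the *lower cell* $|\xi_1|\le\rho(\xi_3)$, $\xi_3\le\frac12$.

Their facets, together with the remaining facets of the other four frusta, tile the boundaries of all eight cells edge to edge. Split every quadrilateral by a diagonal, keeping the diagonals already chosen, and cone each cell from its centroid.

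Four trapezoids are *special*: the faces $\xi_1=\pm\rho(\xi_3)$ of the upper cell, and the faces $\xi_2=\pm\xi_3$ of the lower cell. For a special face $\Gamma$, let $x'_\Gamma$ be the centroid of that cell. Fix a point $x_\Gamma$ in the relative interior of $\Gamma$, off its chosen diagonal. The pyramid $\operatorname{conv}(\Gamma\cup\{x_\Gamma'\})$ consists of two tetrahedra. Replace them by the six obtained by coning its boundary from

$$x_\Gamma^\varepsilon=(1-\varepsilon)x_\Gamma+\varepsilon x_\Gamma',\qquad0<\varepsilon\le\tfrac12 .$$

Use scaled copies of this triangulation on $S_0,\dots,S_{N-1}$, and split $Q_N$ into two tetrahedra. The result is a conforming triangulation of $Q$ with exactly five nodes on each $\partial Q_k$. Its continuous piecewise linear functions are called *discrete*. Until $\varepsilon$ is fixed in section A.3, constants depend only on $Q$, $\mu$ and the choices just made, and not on $\varepsilon$ or $N$.

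**LEMMA A.1.**

a) *For every discrete $v$ and $0\le k<N$,*

$$|\tau_{k+1}(v)-\mu\tau_k(v)|\le C\sqrt\varepsilon\,2^k\|\nabla v\|_{L^2(S_k)}.$$

b) *There is a discrete $\Psi$ that, for $0\le k\le N$, equals $ij\mu^k/4$ at $4^{-k}(i,j,1)$ and vanishes at the apex of $Q_k$. It satisfies $\|\Psi\|_{L^1(Q)}\le C$ and $\|\nabla\Psi\|_{L^2(Q_k)}\le C(\mu/2)^k$.*

*Proof.* a) By scaling, we may take $k=0$. Put $\delta=\sqrt\varepsilon\|\nabla v\|_{L^2(S_0)}$. The two tetrahedra joining $\Gamma$ to $x_\Gamma^\varepsilon$ have volume at least $c\varepsilon$. Let $\ell,\ell'$ be the affine functions that represent $v$ on them. They agree at $x_\Gamma^\varepsilon$, so

$$|(\ell-\ell')(x_\Gamma)|\le C\varepsilon(|\nabla\ell|+|\nabla\ell'|)\le C\delta .$$

They also agree on the diagonal of $\Gamma$. Hence $|v-\ell|\le C\delta$ on all of $\Gamma$.

Let $\tau'$ be the alternating sum of $v$ over the four points $(\pm\frac1{8\mu},\pm\frac12,\frac12)$. In the coordinates $\xi$, the parallel edges of the upper special faces have lengths $2$ and $1$. Thus $\tau'=\frac12\tau_0(v)+O(\delta)$. The parallel edges of the lower special faces have lengths $\frac1{4\mu}$ and $\frac12$. Thus $\tau_1(v)=2\mu\tau'+O(\delta)$.

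b) Define $\psi$ on $S_0$ by the values

$$\tfrac{ij}4\ \text{ at }(i,j,1),\qquad\tfrac{ij}8\ \text{ at }\big(\tfrac i{8\mu},\tfrac j2,\tfrac12\big),\qquad\tfrac{ij\mu}4\ \text{ at }\tfrac14(i,j,1).$$

On each special face these are the values of one of the affine functions $\pm\xi_2/4$ and $\pm\mu\xi_1$. Use that function at $x_\Gamma^\varepsilon$ as well, and set $\psi=0$ at all other nodes.

Then $\nabla\psi$ is bounded on the flat tetrahedra, uniformly in $\varepsilon$. The other tetrahedra do not degenerate as $\varepsilon\to0$. Set $\Psi(\xi)=\mu^k\psi(4^k\xi)$ on $S_k$, and interpolate on $Q_N$. The energy on $S_k$ is at most $C(\mu^2/4)^k$, and that on $Q_N$ is at most $C(\mu^2/4)^N$. Since $\mu<2$, summing proves the gradient bound. The $L^1$ bound follows from $|\Psi|\le C\mu^k$ on these sets. □

Let $\Phi_k$ be the discrete harmonic function on $Q_k$ with the trace of $\mu^{-k}\Psi$. Then $\tau_k(\Phi_k)=1$, and energy minimization gives $\|\nabla\Phi_k\|_2\le C2^{-k}$. By Lemma A.1 a), the numbers $\mu_k=\tau_{k+1}(\Phi_k)$ satisfy

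$$|\mu_k-\mu|\le C\sqrt\varepsilon.\tag{A.1}$$

Suppose that a discrete $v$ satisfies $a(v,\phi)=(g,\phi)$ for all discrete $\phi$ vanishing on $\partial Q$. On $Q_k$ we can write

$$v=\ell_k+\tau_k(v)\Phi_k+v_k,\qquad\|\nabla v_k\|_{L^2(Q_k)}\le C4^{-k}\|g\|_{L^2(Q)}.\tag{A.2}$$

Here $\ell_k$ is affine and $v_k$ vanishes on $\partial Q_k$. The bound follows by testing with $v_k$ and using Poincaré's inequality. Applying Lemma A.1 a) to $v_k$ gives

$$|\tau_{k+1}(v)-\mu_k\tau_k(v)|\le C\sqrt\varepsilon\,2^{-k}\|g\|_{L^2(Q)}.\tag{A.3}$$

### A.2. Excitation by a constant load.

In Euclidean coordinates, and for $n>6$, put

$$p_1=0,\quad p_2=(0,0,1),\quad p_\pm=(\pm n,1,0),\quad o=(0,\tfrac13,\tfrac13),\quad q_\pm=(\pm1,\tfrac16,\tfrac16).$$

Split $\hat K=\operatorname{conv}\{p_1,p_2,p_+,p_-\}$ into four tetrahedra at $o$. The barycentric coordinates of $T_+=\operatorname{conv}\{o,p_+,p_2,p_1\}$ are

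$$3(x_2-x_1/n),\qquad x_1/n,\qquad x_3-x_2+x_1/n,\qquad1-2x_2-x_3+x_1/n .$$

At $q_+$ they equal $\frac12-\frac3n,\ \frac1n,\ \frac1n,\ \frac12+\frac1n$. So $q_+$ is interior to $T_+$, and $q_-$ is interior to the mirror image $T_-$. Splitting $T_\pm$ at $q_\pm$ gives a triangulation with ten elements.

Since $q_++q_-=o+p_1$, two of these elements form a pyramid $Q$ with parallelogram base $(o,q_+,p_1,q_-)$, diagonal $[o,p_1]$ and apex $p_2$. This pyramid does not depend on $n$. Its twist is

$$\tau_0(v)=v(o)+v(p_1)-v(q_+)-v(q_-).$$

We define $\mathcal K_N$ by replacing these two elements with the triangulation of section A.1.

**LEMMA A.2.** *For sufficiently large $n$, we have $|\tau_0(Z)|\ge1/(16n)$ for all $\varepsilon$ and $N$.*

*Proof.* Splitting a tetrahedron $T$ with barycentric coordinates $\lambda_i$ at an interior point $q$ produces a hat function $\phi$ with

$$\int\phi=\frac{|T|}4,\qquad a(\phi,\phi)=|T|\sum_i\frac{|\nabla\lambda_i|^2}{\lambda_i(q)} .$$

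Let $\phi_o,\phi_+,\phi_-$ be the hat functions of our three splittings. They are $a$-orthogonal, and they span the zero-trace space of the ten-element triangulation. We have $|\hat K|=n/3$, $|T_\pm|=n/18$ and $\phi_o(q_\pm)=\frac12-\frac3n$. This gives:

| | $\int\phi$ | $a(\phi,\phi)$ | $\tau_0(\phi)$ |
|---|---|---|---|
| $\phi_o$ | $n/12$ | $4n+1/n$ | $6/n$ |
| $\phi_\pm$ | $n/72$ | $n^2/9+O(n)$ | $-1$ |

Put $\tau=\tau_0(Z)$. Let $Z^0$ be the nodal interpolant of $Z$ on the ten elements, and $\Psi^0$ that of $\Psi$ on the two elements forming $Q$. With $\ell_0$ from (A.2), we have $Z^0=\ell_0+\tau\Psi^0$ on $Q$ and

$$\|\nabla(Z-\ell_0)\|_{L^2(Q)}\le C(1+|\tau|).$$

For $\phi\in\{\phi_o,\phi_\pm\}$, test the equation for $Z$ with $\phi+\tau_0(\phi)(\Psi-\Psi^0)$, extending the last difference by zero. On $Q$, the function $\phi-\tau_0(\phi)\Psi^0$ is affine. Affine functions are $a$-orthogonal on $Q$ to $Z-Z^0$ and to $\Psi-\Psi^0$. We obtain

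$$a(Z^0,\phi)=\int\phi+\tau_0(\phi)X,$$

where

$$X=\int_Q\Big(\Psi-\Psi^0-\nabla(Z-\ell_0)\cdot\nabla\Psi+\tau|\nabla\Psi^0|^2\Big).$$

Here $|X|\le C(1+|\tau|)$, with $C$ independent of $n$, $\varepsilon$ and $N$. Expanding $Z^0$ in the orthogonal basis yields

$$\tau=\sum_\phi\tau_0(\phi)\,\frac{\int\phi+\tau_0(\phi)X}{a(\phi,\phi)}=\frac1{8n}-\frac1{4n}+O\big(n^{-2}(1+|\tau|)\big).$$

For large $n$ this excludes $|\tau|<1/(16n)$. □

### A.3. Conclusion.

Fix $n$ as in Lemma A.2, and put $M_k=\mu_0\cdots\mu_{k-1}$. By (A.1), $\mu_k\ge4^\gamma>1$ for small $\varepsilon$. Dividing (A.3) by $M_{k+1}$ and summing gives

$$\big|\tau_N(Bg)/M_N-\tau_0(Bg)\big|\le C\sqrt\varepsilon\,\|g\|_{L^2(Q)}.\tag{A.4}$$

Fix $\varepsilon$ so small that, in addition, the right-hand side is at most $1/(32n)$ for $g=1$. From now on, constants may depend on $n$ and $\varepsilon$.

The elements of all the $\mathcal K_N$ fall into finitely many similarity classes. The claims on their number, their size and the boundary nodes hold by construction. Furthermore,

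$$4\|Z\|_\infty\ge|\tau_N(Z)|\ge\frac{M_N}{32n}\ge\frac{r^{-\gamma}}{32n},$$

which is (4.1).

Define $\Lambda g=\tau_N(Bg)/\tau_N(Z)$, so that $\Lambda1=1$. The elements outside $Q$ do not depend on $N$, so $|Bg|\le C\|g\|_2$ on them. This includes the five vertices of $Q$. Hence $|\tau_0(Bg)|\le C\|g\|_2$, and (A.4) gives $|\Lambda g|\le C\|g\|_2$.

It remains to bound $v=B(g-\Lambda g)$ on $Q$, and we may assume $\|g\|_2=1$. Since $\tau_N(v)=0$ and $\mu_k\ge1$, reading (A.3) backwards gives $|\tau_k(v)|\le C2^{-k}$. By (A.2), the function $v-\ell_k$ vanishes at the apex of $Q_k$, and its gradient has $L^2(Q_k)$-norm at most $C4^{-k}$. Scaling and equivalence of norms on the fixed shell yield

$$|v-\ell_k|\le C2^{-k}\quad\text{on }S_k\ \ (k<N),\qquad v=\ell_N\quad\text{on }Q_N .$$

Therefore $|\ell_{k+1}-\ell_k|\le C2^{-k}$ on $\partial Q_{k+1}$, and by convexity on $Q_{k+1}$. Since $\ell_0$ is bounded on $Q$, summation gives $|\ell_k|\le C$ on $Q_k$. Hence $\|v\|_\infty\le C$, which completes (4.2).

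Finally, a fixed similarity moves $\hat K$ into $(0,1)^3$ and changes only the constants. □
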